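\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathbf{a}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Oc}{\mathcal{O}}

\begin{document}

\title{Worst-Case Recovery of Sparse 1-D Signals from their Autocorrelation:
Single-Exponential Bounds in the Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for recovering a sparse one-dimensional signal from its Fourier
magnitudes usually assume generic values or a random support. We determine, up
to the constant in the exponent, what can be guaranteed for every signal, given
its exact aperiodic autocorrelation. Counting up to shift and sign, we construct
at least $2^k/k^2$ real $k$-sparse signals with non-uniform support that share
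an autocorrelation, and we prove that no autocorrelation, of any length, belongs
to more than $76^k$ $k$-sparse signals. When the non-zero lags and their integer
values are given in $L$ bits, a randomized algorithm lists all these signals in
expected time $2^{O(k)}L^{O(1)}$. Under the randomized Exponential Time
Hypothesis, time $2^{o(k)}L^{O(1)}$ is impossible, even if $k$ is an arbitrarily
small fixed power of the length, the support is known, and the solution is
unique up to reversal.
\end{abstract}

\section{Introduction}

In crystallography, astronomy and optics, a detector records the Fourier
magnitudes of a signal and loses the phases. What remains is the
autocorrelation. In one dimension it does not determine the signal: up to
$2^{n-1}$ signals of length $n$, distinct up to shift and sign, can share an
autocorrelation \cite{BP15}.

Jaganathan, Oymak and Hassibi \cite{JOH12} used sparsity to remove this
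ambiguity. Call a support \emph{non-uniform} if it is not an arithmetic
progression. Their uniqueness theorem, in the form given in \cite{JOH17}, says
that almost every signal with non-uniform support is the sparsest signal with
its autocorrelation, uniquely up to shift, sign and reversal. For random
supports, they gave a fast algorithm for sparsity $o(n^{1/3})$ \cite{JOH12} and
later reached $O(n^{1/2-\epsilon})$ \cite{JOH17}. Other guarantees require the
distances between support points to be distinct \cite{RCLV,BP17}.

Much less is known about arbitrary signals, in which distances may repeat and
terms of the autocorrelation may cancel. For signals with $k$ entries equal to
one and the rest zero, the number of solutions is polynomial in $k$, and
backtracking finds them in $2^kk^{O(1)}$ steps \cite{LSS}. Both facts rely on
the values being known. For unknown real values, direct search examines
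$2^{n-1}$ spectral factors or about $n^{k-1}$ supports. The recent bound of
\cite{CS} on the number of divisors of a sparse polynomial is also exponential
in the degree. We know of no published bound of the form $2^{O(k)}$ for
arbitrary values, either on the number of solutions or on the time to find them.

In this work, we show how far the results of \cite{JOH12} can be pushed from
almost all signals to all signals. Throughout, the data are exact and the
autocorrelation is aperiodic.
\begin{itemize}
\item Uniqueness must be replaced by a list of size $2^{\Theta(k)}$. There can
be $2^k/k^2$ $k$-sparse solutions with non-uniform support, and there are never
more than $76^k$ $k$-sparse solutions (Theorem \ref{main}). Unlike in the
zero-one case, the number of different supports can be superpolynomial.
\item For integer data of $L$ bits, a randomized algorithm computes the list in
expected time $2^{O(k)}L^{O(1)}$, even when $n$ is exponential in $L$ (Theorem
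\ref{algthm}). It needs no assumption on the support or on cancellations.
\item Under the randomized Exponential Time Hypothesis, $2^{O(k)}$ cannot be
lowered to $2^{o(k)}$, even for uniquely determined signals with known support
and sparsity far below $n^{1/3}$ (Theorem \ref{hard}).
\end{itemize}

The lower bounds are elementary and use classical zero flipping. The idea of
encoding a partition problem in the choice of zeros comes from \cite{SC,HX},
where the side information is the first entry of the signal.

Most of our effort goes into showing that the lower bounds have the right order.
We describe the support by its annihilating filter, as in Prony's method
\cite{VMB}, and obtain $O(k)$ quadratic equations in $O(k)$ unknowns. B\'ezout's
theorem cannot be applied directly, since these equations use only part of the
data and a true signal is not known to be an isolated solution of them. We get
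around this with the notion of analytic independence of Northcott and Rees
\cite{NR}. The algorithm also uses a deformation in the style of Canny
\cite{Canny}.

Section 2 fixes notation and sets up the quadratic equations. Section 3 contains
the examples and the bound on the number of solutions. Section 4 develops the
algorithm, and Section 5 proves the hardness result and concludes. The main
technical lemma is proved in the Appendix.

\section{Theory}

Let $\x=(x_0,\dots,x_{n-1})$ be a non-zero real signal and let
$X(z)=\sum_jx_jz^j$. Its autocorrelation $\A$ is defined by
\begin{equation}
A(z)=\sum_i a_iz^i=X(z)X(z^{-1}).
\label{auto}
\end{equation}
Knowing $\A$ is the same as knowing the magnitudes of the $2n$-point DFT of the
zero-padded signal. We remove the shift and the sign by requiring that the first
non-zero entry is $x_0$ and that $x_0>0$. A signal normalized in this way and
satisfying (\ref{auto}) is called a \emph{solution} for $\A$. We take
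$x_{n-1}\ne0$, so $n-1$ is the largest lag with $a_i\neq0$. The \emph{sparsity}
of $\x$ is its number of non-zero entries, and $\x$ is \emph{$k$-sparse} if this
number is at most $k$. The reversal of a polynomial $G$ is
$\tilde G(z)=z^{\deg G}G(z^{-1})$. The following fact is classical; see
\cite{BP15,JOH12}.

\begin{lem}
\label{flip}
Replacing a factor of $X$ by its reversal preserves the autocorrelation. Up to
sign, every solution is obtained by reversing some of the real irreducible
factors of $X$ whose zeros are off the unit circle. In particular, there are
finitely many solutions.
\end{lem}

\begin{proof}
The first claim follows from (\ref{auto}). If $Y$ is another solution, then
$Y\tilde Y=X\tilde X$. So for each real irreducible $G$, the multiplicities of
$G$ and $\tilde G$ have the same sum in $Y$ as in $X$. If the zeros of $G$ are
on the unit circle, then $\tilde G=\pm G$. Hence $Y$ is a constant times a
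signal of the stated form, and (\ref{auto}) forces the constant to be $\pm1$.
\end{proof}

We now let the positions of the non-zero entries vary continuously. Fix $\A$ and
$k\ge2$, and put $N=3k-2$ and $R=7k-5$. For
\[
\theta=(b_2,\dots,b_k,\;c_1,\dots,c_k,\;\lambda_2,\dots,\lambda_k)\in\C^N,
\]
set $b_1=1$, $\lambda_1=0$ and
\[
P(t)=\sum_{j=1}^kb_je^{\lambda_jt},\qquad
Q(t)=\sum_{j=1}^kc_je^{-\lambda_jt},\qquad
F(\theta,t)=P(t)Q(t)-A(e^t).
\]
A solution $\x$ with support $0=\lambda_1<\dots<\lambda_k$ gives a point
$\theta_\x$ through $b_j=x_{\lambda_j}/x_0$ and $c_j=x_0x_{\lambda_j}$. It
satisfies $F(\theta_\x,t)=0$ for all $t$.

Fix a base point $\tau\in\C$ and let $q=e^\tau$. To $\theta$ we attach the
numbers $\beta_i,u_i,v_i$ defined by
\begin{equation}
\sum_{i=0}^{k-1}\beta_is^i=\prod_{j=2}^k(s-\lambda_j),\qquad
u_i=P^{(i)}(\tau),\qquad v_i=(-1)^iQ^{(i)}(\tau).
\label{coords}
\end{equation}
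Here $\beta_{k-1}=1$. The filter $\beta$ annihilates every term of $P$ and $Q$
except the first, so
\begin{equation}
\sum_{i=0}^{k-1}\beta_iu_i-\beta_0=0,\qquad
\sum_{i=0}^{k-1}\beta_iu_{m+i}=0,\qquad
\sum_{i=0}^{k-1}\beta_iv_{m+i}=0\qquad(m\ge1).
\label{rec}
\end{equation}
By the Leibniz rule, $\partial_t^mF(\theta,\tau)$ equals
\begin{equation}
g_m=\sum_{i=0}^m(-1)^{m-i}\binom miu_iv_{m-i}-\sum_ia_i\,i^mq^i .
\label{gm}
\end{equation}

Regard $w=(\beta_0,\dots,\beta_{k-2},u_0,\dots,u_{N-1},v_0,\dots,v_{N-1})$ as a
vector of $R$ unknowns. Let $r(w)$ be the vector of the $4k-3$ left-hand sides
in (\ref{rec}) with $m\le N-k$, the first one included, and let
$g(w)=(g_0,\dots,g_{N-1})$. Together these are $R$ polynomials of degree at most
two. The equations $r=0$ successively express every unknown as a polynomial in
\[
\xi=(\beta_0,\dots,\beta_{k-2},\;u_0,\dots,u_{k-2},\;v_0,\dots,v_{k-1})\in\C^N .
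\]
For the same reason, $w\mapsto(\xi,r)$ has a polynomial inverse. We write
$G(\xi)$ for the value of $g$ at the point with coordinates $(\xi,0)$.

Thus $G:\C^N\to\C^N$ is a polynomial map. If $\xi(\theta)$ is the point given by
(\ref{coords}), then
\begin{equation}
G_m(\xi(\theta))=\partial_t^mF(\theta,\tau)\qquad(0\le m<N).
\label{link}
\end{equation}
Put $\xi_\x=\xi(\theta_\x)$. Different solutions of sparsity $k$ give different
points $\xi_\x$. Indeed, $\xi_\x$ determines all derivatives of $P$ and $Q$ at
$\tau$ by (\ref{rec}), and so determines $X/x_0$ and $c_1=x_0^2$.

\section{Non-Unique Recovery}

In this section, we show that the largest possible number of $k$-sparse
solutions is $2^{\Theta(k)}$. We begin with the examples.

\begin{lem}
\label{examples}
In each of the following cases there is an autocorrelation whose $k$-sparse
solutions have length $n$ and include those described.
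\begin{enumerate}[(i)]
\item If $k\ge3$ and $n-1$ is a positive multiple of $k$: at least $2^k/k^2$
solutions with non-uniform support.
\item If $n>k\ge4$: $2^{\lfloor k/2\rfloor-1}$ integer solutions with the same
non-uniform support.
\item If $n>k\ge12$: $2^{\lfloor\sqrt{k/3}\rfloor-1}$ integer solutions with
pairwise different supports.
\end{enumerate}
\end{lem}

\begin{proof}
In each family below, the signals differ by reversing factors, and therefore
share an autocorrelation.

(i) For $1\le i\le k-1$ let $\rho_i=\sqrt{i^2+1}+i$, so that
$\rho_i^{-1}=\sqrt{i^2+1}-i$. As $\sigma$ ranges over $\{\pm1\}^{k-1}$, the sum
$\sum_i\rho_i^{\sigma_i}$ takes at most $\binom k2+1\le k^2/2$ values. Some
value $\rho>0$ is therefore taken at least $2^k/k^2$ times. For these $\sigma$,
let
\[
X_\sigma(z)=(1-\rho z)\prod_{\sigma_i=1}(1+\rho_iz)\prod_{\sigma_i=-1}(\rho_i+z).
\]
These are distinct polynomials of degree $k$ with $x_1=0$, so they are
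$k$-sparse. Also
$x_2/x_0=-\frac12(\rho^2+\sum_i\rho_i^{2\sigma_i})\ne0$. A uniform support would
thus make $X_\sigma$ even, which is impossible because it has one positive zero
and $k-1\geq2$ negative zeros. Finally, replace $z$ by $z^{(n-1)/k}$.

(ii) Let $m=\lfloor k/2\rfloor-1$. Take
$(1+z^{n-1-m})\prod_{i=2}^{m+1}(1+iz)$ and reverse any subset of the $m$ linear
factors in the product. The support is always
$\{0,\dots,m\}\cup\{n-1-m,\dots,n-1\}$.

(iii) Let $j=\lfloor\sqrt{k/3}\rfloor-1$ and $J=\{j,\dots,2j-1\}$. For
$S\subseteq J$, let
\[
X_S(z)=\Big(1+2\sum_{i\in J}z^i\Big)\prod_{i\in J\setminus S}(1-2z^i)
\prod_{i\in S}(2-z^i).
\]
Modulo $z^{2j}$, this equals $2^{|S|}(1+\frac32\sum_{i\in S}z^i)$, so the
support determines $S$. The degree $d$ of $X_S$ satisfies
$2(d+1)=3j(j+1)\le k$. Multiply by $1+z^{n-1-d}$.
\end{proof}

The upper bound rests on the next lemma. It says that in any polynomial relation
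satisfied by $G$, the part of lowest order vanishes at every true solution. It
does not require $\xi_\x$ to be an isolated zero of $G$.

\begin{lem}
\label{key}
Let $\x$ be a solution of sparsity $k$. For every $\tau$ outside a countable
set, the following holds. Let $\Phi(\xi,Y)$ be a complex polynomial in $\xi$ and
$Y=(Y_0,\dots,Y_{N-1})$ such that $\Phi(\xi,G(\xi))\equiv0$. Suppose that all
its monomials have degree at least $d$ in $Y$, and let $\Phi_d$ be its part of
degree exactly $d$ in $Y$. Then $\Phi_d(\xi_\x,Y)\equiv0$.
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{lem}
\label{bezout}
Every finite fiber of $G$ has at most
$2^{3k-2}\binom{4k-3}{k-1}\le\frac12\,76^k$ points.
\end{lem}

\begin{proof}
We use the two-group B\'ezout theorem \cite{MS}. Consider $n_1+n_2$ equations in
two groups of $n_1$ and $n_2$ unknowns, where the $i$th equation has degrees at
most $d_i$ and $e_i$ in the two groups. The number of isolated solutions is at
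most the coefficient of $s^{n_1}t^{n_2}$ in $\prod_i(d_is+e_it)$.

The fiber over $Y$ corresponds to the solutions of $r(w)=0$, $g(w)=Y$. Take the
$k-1$ unknowns $\beta_i$ as the first group and the $2N$ unknowns $u_i,v_i$ as
the second. The product is $(s+t)^{4k-3}(2t)^{3k-2}$, which gives the first
bound. Since $\binom{4k-3}{k-1}3^{3k-2}\le4^{4k-3}$, this bound is at most
$\frac9{256}(\frac{2048}{27})^k$, and $\frac{2048}{27}<76$.
\end{proof}

\begin{thm}[Main Theorem]
\label{main}
Every autocorrelation has at most $76^k$ $k$-sparse solutions, whatever its
length. For every $k\ge3$, there are arbitrarily long autocorrelations with at
least $2^k/k^2$ $k$-sparse solutions of non-uniform support.
\end{thm}

\begin{proof}
The second claim is Lemma \ref{examples}(i). For the first, let $k\ge2$ and let
$\x_1,\dots,\x_M$ be the solutions of sparsity exactly $k$, where $M\ge1$.
Choose $\tau$ so that Lemma \ref{key} applies to all of them. The points
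$\xi_{\x_j}$ are distinct, so there are polynomials $e_1,\dots,e_M$ in $\xi$
with $e_i(\xi_{\x_j})=\delta_{ij}$.

Suppose that
\begin{equation}
\sum_{i=1}^Me_i(\xi)\,\phi_i(G(\xi))\equiv0
\label{relation}
\end{equation}
for polynomials $\phi_i$ that are not all zero. Let $d$ be the least degree of a
monomial occurring in any of them, say in $\phi_j$. Apply Lemma \ref{key} to
$\x_j$ and $\Phi=\sum_ie_i(\xi)\phi_i(Y)$. It shows that the part of $\phi_j$ of
degree $d$ is zero, a contradiction.

Hence there is no such relation (\ref{relation}). Taking only $\phi_1$ to be
non-zero shows that $G_0,\dots,G_{N-1}$ are algebraically independent. Clearing
denominators then shows that $e_1,\dots,e_M$ are linearly independent over the
field $\C(G)$. Therefore
\[
M\le[\C(\xi):\C(G)].
\]
This degree is finite because both fields have transcendence degree $N$. In
characteristic zero, it equals the number of points in a generic fiber of $G$.
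Lemma \ref{bezout} now gives $M\le\frac12\,76^k$. There is at most one solution
of sparsity one, and summing over all sparsities up to $k$ completes the proof.
\end{proof}

The upper bound also holds for complex signals, counted up to shift and global
phase. The only change is to take $c_j=x_0\overline{x_{\lambda_j}}$.

\section{Recovery Algorithm}

In this section, $\A$ has integer entries. The input is the list of pairs
$(i,a_i)$ with $a_i\ne0$, written in binary with $L$ bits in total. In
particular, $n\le2^L$.

Like the algorithms of \cite{JOH12}, ours finds the support first and the values
second. However, its first stage uses the values of $\A$, because the support of
$\A$ alone can leave too many candidates. To see this, take $k$ large and
$h=\lceil k/\log k\rceil$. The set $\{0,\dots,h-1\}\cup\{h,2h,\dots,h^2\}$
realizes every distance up to $h^2$. So do all its $k$-element supersets in
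$\{0,\dots,h^2\}$, and there are $\binom{(h-1)^2}{k-2h}=k^{k-o(k)}$ of them.

\subsection{Support Recovery}

Fix the sparsity $k\ge2$ and let $K=n^k$. The \emph{code} of a support
$\{0,\lambda_2,\dots,\lambda_k\}\subseteq\{0,\dots,n-1\}$ is the integer
\[
\ell=\prod_{j=2}^k(K+\lambda_j)=\sum_{i=0}^{k-1}(-1)^{k-1-i}K^i\beta_i .
\]
The coefficients of $\prod_j(s+\lambda_j)$ are non-negative and at most
$n^{k-1}$, so they are the digits of $\ell$ in base $K$. Hence
$0<\ell<n^{k^2}$, and the support can be found from $\ell$ in polynomial time by
factoring over $\Q$ \cite{LLL}. We regard $\ell$ as an affine function of $\xi$,
and thus of $w$.

We construct a univariate polynomial that vanishes at the code of every solution
of sparsity $k$. Treat $q$ as an indeterminate and write
$(E_1,\dots,E_R)=(r,g)$. Introduce further indeterminates $\eta$ and
$T=(Z,Y)$, where $Z$ has one entry for each entry of $r$, and $Y$ has one for
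each entry of $g$. Consider the rewriting rule
\begin{equation}
w_i^3\ \longrightarrow\ \eta\,(E_i(w)-T_i),
\label{rule}
\end{equation}
applied in each monomial to the first variable with exponent at least three. It
lowers the degree in $w$. So for every $\alpha\in\{0,1,2\}^R$, at most $2R+1$
rounds turn $\ell(w)w^\alpha$ into a sum
$\sum_\gamma M_{\alpha\gamma}w^\gamma$ over $\gamma\in\{0,1,2\}^R$. This defines
a matrix $\mathbf M$ of order $3^R$. Let
\[
\chi=\det(y\mathbf I-\mathbf M)\in\Z[q,q^{-1},\eta,Z,Y,y].
\]
It is monic in $y$, and therefore non-zero.

Let $\Psi$ be the coefficient of the highest power of $\eta$ in $\chi$. Let
$\Psi'$ be the part of $\Psi$ of lowest total degree in $Z$, and $\Psi''$ the
part of $\Psi'$ of lowest total degree in $Y$. All three are non-zero. Algorithm
\ref{algo} computes a random specialization of $\Psi''$, and the lemmas after it
justify its steps. In it, $C$ is a sufficiently large absolute constant.

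\begin{algorithm}[h]
\caption{}
\label{algo}
\textbf{Input:} An integer autocorrelation $\A$ and a sparsity $k\ge2$.\\
\textbf{Output:} A list of solutions of sparsity $k$.
\begin{itemize}
\item Choose a uniformly random prime $p\in[H,2H]$, where $H=2^{Ck^2L}$. Choose
$q^\circ$ and the entries of $Z^\circ,Y^\circ$ independently and uniformly from
$\mathbb F_p\setminus\{0\}$.
\item Compute $\chi$ modulo $p$ at $q=q^\circ$, $Z=s_1Z^\circ$, $Y=s_2Y^\circ$,
as a polynomial in $\eta,s_1,s_2,y$. Take the coefficient of the highest power
of $\eta$, then of the lowest power of $s_1$, then of the lowest power of $s_2$.
Call the result $\psi(y)$.
\item Find the roots of $\psi$ in $\{0,\dots,p-1\}$, and keep those that are
codes of supports of size $k$ (Lemmas \ref{vanish} and \ref{random}).
\item Find all solutions on each of these supports (Lemma \ref{values}).
\end{itemize}
\end{algorithm}

\begin{lem}
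\label{vanish}
If $\x$ is a solution of sparsity $k$, then $\Psi''$ becomes the zero polynomial
when $y=\ell(\xi_\x)$ is substituted.
\end{lem}

\begin{proof}
Take $\tau$ as in Lemma \ref{key} and set $q=e^\tau$. For $w\in\C^R$ and
$\eta\ne0$, put $T_i=E_i(w)-w_i^3/\eta$. The two sides of (\ref{rule}) are then
equal. So the non-zero vector $(w^\alpha)_\alpha$ is an eigenvector of
$\mathbf M$ with eigenvalue $\ell(w)$, and $\chi$ vanishes at $y=\ell(w)$.
Divide by the highest power of $\eta$ in $\chi$ and let $\eta\to\infty$. Listing
the arguments in the order $y,Z,Y$, we get
\[
\Psi(\ell(w),r(w),g(w))=0\qquad\text{for all }w.
\]

Now let $w$ be the point with coordinates $(\xi,r)=(\xi,sZ)$. Divide by
$s^{d'}$, where $d'$ is the degree of $\Psi'$ in $Z$, and let $s\to0$. This
gives
\[
\Psi'(\ell(\xi),Z,G(\xi))=0\qquad\text{for all }\xi,Z.
\]
For each fixed $Z$, apply Lemma \ref{key} to
$\Phi(\xi,Y)=\Psi'(\ell(\xi),Z,Y)$, with $d$ the degree of $\Psi''$ in $Y$. We
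obtain $\Psi''(\ell(\xi_\x),Z,Y)=0$ for all $Z,Y$. This holds for infinitely
many values of $q$, and hence identically in $q$.
\end{proof}

\begin{lem}
\label{random}
The first three steps take expected time $2^{O(k)}L^{O(1)}$ and produce at most
$3^R$ supports. With probability at least $1-4^{-k}$, these include the support
of every solution of sparsity $k$.
\end{lem}

\begin{proof}
The absolute values of the coefficients of each $E_i$ sum to $2^{O(kL)}$, and
those of $\ell$ sum to $2^{O(k^2L)}$. The exponents of $q$ in $E_i$ lie in
$(-n,n)$. Since there are at most $2R+1$ rounds of rewriting, each entry of
$\mathbf M$ has coefficient sum $2^{O(k^2L)}$, degree $O(k)$ in $\eta,T$, and
exponents of $q$ of size $O(kn)$. It follows that the integer coefficients of
$\chi$ have $2^{O(k)}L$ bits. After multiplication by a power of $q$, $\chi$ is
a polynomial of total degree $2^{O(k)}n$.

Fix a power of $y$ whose coefficient $\Gamma(q,Z,Y)$ in $\Psi''$ is non-zero,
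and fix a non-zero integer coefficient of $\Gamma$. This integer has at most
$2^{O(k)}L$ prime divisors, while $[H,2H]$ contains $\Omega(H/\log H)$ primes.
If $p$ does not divide it, the Schwartz--Zippel lemma \cite{Schwartz} shows that
$\Gamma(q^\circ,Z^\circ,Y^\circ)=0$ with probability at most $2^{O(k)}n/(p-1)$.
For large $C$, the two failure probabilities add up to less than $4^{-k}$.

Outside these events, $\Psi''$ stays non-zero after specialization. The
coefficients that precede it in the second step vanish identically, so $\psi$ is
exactly this specialization. By Lemma \ref{vanish}, the code of every solution
of sparsity $k$ is a root of $\psi$. Codes are smaller than $n^{k^2}<p$, so they
are found in the third step. In all cases $\psi$ is non-zero and has degree at
most $3^R$.

The rewriting can be done after specialization, and involves at most
$\binom{3R+1}R=2^{O(k)}$ monomials in $w$. The determinant is a polynomial of
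degree $2^{O(k)}$ in four variables, so evaluation and interpolation compute it
with $2^{O(k)}$ operations in $\mathbb F_p$. Choosing $p$ and finding the roots
of $\psi$ take expected time polynomial in $\log p$ and $3^R$ \cite{Rabin}.
\end{proof}

\subsection{Signal Recovery}

The entries of a solution may be irrational. We output them exactly, as real
algebraic numbers.

\begin{lem}
\label{values}
All solutions with a given support of size $k$ can be found in time
$2^{O(k)}L^{O(1)}$.
\end{lem}

\begin{proof}
We use the following result \cite[Chapters 12--13]{BPR}. Given a polynomial of
degree at most four in $k$ variables with $B$-bit integer coefficients, one can
compute an algebraic point in each connected component of its real zero set,
together with the signs of its coordinates, in time $2^{O(k)}B^{O(1)}$.

Apply this to the sum of the squares of the quadratic equations (\ref{auto}) on
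the given support. By Lemma \ref{flip} the zero set is finite, so all its points
are found. Keep those with $x_0>0$ and no zero coordinate.
\end{proof}

\begin{thm}
\label{algthm}
There is a randomized algorithm that, given $k$ and an integer autocorrelation
of $L$ bits, runs in expected time $2^{O(k)}L^{O(1)}$ and outputs only
$k$-sparse solutions. With probability at least $9/10$, it outputs all of them.
\end{thm}

\begin{proof}
Sparsity one is immediate. Run Algorithm \ref{algo} for each sparsity
$2,\dots,k$. The claim follows from Lemmas \ref{random} and \ref{values}, since
$\sum_{j\ge2}4^{-j}<1/10$.
\end{proof}

\section{Hardness Results}

By Lemma \ref{examples}(ii), writing down the list can already take time
$2^{\Omega(k)}$ on inputs of $k^{O(1)}$ bits. We now show, conditionally, that
the cost remains when the solution is unique. The randomized Exponential Time
Hypothesis (ETH) states that, for some $\epsilon>0$, no bounded-error randomized
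algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\epsilon\nu})$.

Given positive integers $\omega_1,\dots,\omega_m$ with sum $W$, call
$\sigma\in\{\pm1\}^m$ \emph{balanced} if $\sum_i\sigma_i\omega_i=0$.

\begin{lem}
\label{partition}
Let $k=4m+8$ and $n\ge k+4$. In time polynomial in $m$, $\log W$ and $\log n$,
one can compute an integer autocorrelation $\A$ and a non-uniform set $D$ of
size $k$ with the following property. The $k$-sparse solutions for $\A$ are
integer signals $\x_\sigma$, where $\sigma$ ranges over the balanced vectors.
Each has length $n$ and support $D$, and $\x_{-\sigma}$ is the reversal of
$\x_\sigma$.
\end{lem}

\begin{proof}
Let $\delta=1/(3^{m+3}W)$ and $d=2m+5$. For every $\sigma\in\{\pm1\}^m$, define
\begin{align*}
U_\sigma(z)&=(1+z^3)(1-3\delta Wz+z^2)
\prod_{\sigma_i=1}(1+4\delta\omega_iz+2z^2)
\prod_{\sigma_i=-1}(2+4\delta\omega_iz+z^2),\\
X_\sigma(z)&=\delta^{-m-1}(1+z^{n-1-d})\,U_\sigma(z).
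\end{align*}
These signals have integer entries and a common autocorrelation $\A$. The $m$
quadratics in the products are irreducible over the reals, and all other zeros
lie on the unit circle. By Lemma \ref{flip}, the $\x_\sigma$ are all the
solutions. Clearly $X_{-\sigma}=\tilde X_\sigma$.

The polynomial $U_\sigma$ has degree $d$. If $\delta$ is replaced by zero, its
coefficients are positive integers at all positions in
$D_0=\{0,\dots,d\}\setminus\{1,d-1\}$. Restoring $\delta$ changes the
coefficient vector, in $\ell_1$ norm, by at most
\[
2(2+3\delta W)\prod_i(3+4\delta\omega_i)-4\cdot3^m
\le4\cdot3^m(e^{3\delta W}-1)\le24\cdot3^m\delta W<1 .
\]
So the coefficients on $D_0$ remain non-zero.

The ratio of the coefficients of $z$ and $1$ in $U_\sigma$ is
\[
-3\delta W+\delta\sum_i(3+\sigma_i)\omega_i=\delta\sum_i\sigma_i\omega_i .
\]
By reversal, the ratio of the coefficients of $z^{d-1}$ and $z^d$ is its
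negative. The two copies of $U_\sigma$ in $X_\sigma$ do not overlap, because
$n\ge2d+2$. Thus $\x_\sigma$ has support $D=D_0\cup(n-1-d+D_0)$, of size $k$, if
$\sigma$ is balanced, and it has sparsity $k+4$ otherwise. The set $D$ begins
with $0,2,3$, so it is non-uniform.
\end{proof}

\begin{thm}
\label{hard}
Assume the randomized ETH and fix an integer $c\ge2$. No randomized algorithm
running in time $2^{o(k)}L^{O(1)}$ solves the following problem with probability
at least $2/3$ on every instance. The input is the autocorrelation and the
support of an integer signal of sparsity $k$ and length $n=k^c$. It is promised
that the support is non-uniform and that the signal is the only $k$-sparse
solution up to reversal. The task is to output the signal or its reversal.
\end{thm}

\begin{proof}
We use two published results.
\begin{enumerate}[(a)]
\item If satisfiability of 3-CNF formulas with at most one satisfying assignment
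can be decided in randomized time $O(2^{\epsilon\nu})$ for every $\epsilon>0$,
then the randomized ETH fails \cite{CIKP}.
\item For every $\epsilon>0$, a 3-CNF formula on $\nu$ variables can be written,
in time $2^{\epsilon\nu}\nu^{O(1)}$, as a disjunction of at most
$2^{\epsilon\nu}$ 3-CNF formulas on the same variables, each with
$O_\epsilon(\nu)$ clauses \cite{IPZ}.
\end{enumerate}
Apply (b) to a formula with at most one satisfying assignment. Each resulting
formula also has at most one.

To each of them we apply the standard reduction to subset sum. Use one decimal
place for each variable and each clause. Each literal gives a number with a one
in the place of its variable and of every clause that contains it. Each clause
gives two more numbers, with a one and a two respectively in its place. The
target $S_0$ has a one in every variable place and a four in every clause place.
No carries occur, and the subsets with sum $S_0$ correspond bijectively to the
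satisfying assignments.

Let $S$ be the sum of all these numbers, and append $2S-S_0$ and $S+S_0$. The
two new numbers have opposite signs in any balanced vector, so the satisfying
assignments correspond bijectively to the pairs $\pm\sigma$ of balanced vectors.
There are $m=O_\epsilon(\nu)$ numbers, each of $O(m)$ bits.

Apply Lemma \ref{partition} with $n=k^c$. Then $k=O_\epsilon(\nu)$ and
$L=k^{O(1)}$. Run the supposed algorithm on $(\A,D)$ for its allotted time, and
accept if it outputs a $k$-sparse integer signal with autocorrelation $\A$. For
an unsatisfiable formula, no such signal exists. For a satisfiable one, the
promise holds and we accept with probability at least $2/3$. The total time over
all formulas is $2^{\epsilon\nu+o(\nu)}$. As $\epsilon$ is arbitrary, (a)
contradicts the randomized ETH.
\end{proof}

In conclusion, extending sparse recovery to all signals costs $2^{\Theta(k)}$ in
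list size and, under the randomized ETH, in time. We have not determined the
bases of these exponentials. For the list size, the base lies between $2$ and
$76$. The largest number of different supports lies between
$2^{\Omega(\sqrt k)}$ and $76^k$. The algorithm needs exact data, and the hard
instances have entries of $O(k^2)$ bits, so noisy data and bounded entries are
separate questions.

\section{Appendix}

\begin{lem}
\label{countable}
Let $\x$ be a solution of sparsity $k$. In some neighborhood of $\theta_\x$,
only countably many $\theta$ satisfy $F(\theta,t)=0$ for all $t$.
\end{lem}

\subsection{Proof of Lemma \ref{countable}}

Choose a neighborhood in which the $\lambda_j$ are distinct and all $b_j,c_j$
are non-zero. Suppose that $PQ=A(e^t)$ at a point of it.

We first show that every $\lambda_j$ is rational. If $\lambda_j$ is not, there
is a $\Q$-linear map $\kappa:\C\to\Q$ with $\kappa(1)=0$ and
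$\kappa(\lambda_j)\neq0$. The finite sums of exponentials form an integral
domain, which we grade by giving $e^{\lambda t}$ the degree $\kappa(\lambda)$.
Then $P$ has non-zero components in the two degrees $0$ and $\kappa(\lambda_j)$.
The product of the top components of $P$ and $Q$ and the product of their bottom
components are therefore non-zero components of $PQ$ in different degrees. This
is impossible, since $A(e^t)$ is homogeneous of degree zero.

There are countably many rational choices of the $\lambda_j$. Fix one, with
common denominator $h$. Then $P$ and $Q$ are Laurent polynomials in $e^{t/h}$.
By unique factorization, $A(e^t)$ has finitely many divisors up to constants and
monomials. Since the exponents of $P$ are fixed and $b_1=1$, there are finitely
many choices of $P$, and $P$ determines $Q$. \qed

\subsection{Proof of Lemma \ref{key}}

Let $\Oc$ be the ring of germs of holomorphic functions of $\theta$ at
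$\theta_\x$. It is a Noetherian local ring of dimension $N$. Let $\m$ be its
maximal ideal, and let $I\subseteq\m$ be the ideal generated by the germs
$F(\cdot,t)$ for all $t\in\C$.

\subsubsection*{Step I: $I$ contains a power of $\m$}

Suppose that the germ of the zero set of $I$ has positive dimension. Then it
contains a non-constant holomorphic arc through $\theta_\x$. For each $t$, the
function $F(\cdot,t)$ vanishes on this arc near $\theta_\x$, and hence on the
whole arc by the identity theorem. This contradicts Lemma \ref{countable}. So
$\theta_\x$ is an isolated zero of $I$. By the analytic Nullstellensatz
\cite{GR}, $\m^e\subseteq I$ for some $e$.

\subsubsection*{Step II: a cone of dimension $N$}

Let $V=I/\m I$, and consider the graded algebra
\[
\mathcal B=\bigoplus_{d\ge0}I^d/\m I^d ,
\]
which is generated over $\C$ by the finite-dimensional space $V$. For a proper
ideal of a Noetherian local ring, the associated graded ring has the same
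dimension as the ring \cite[Theorem 15.7]{Mat}. So $\bigoplus_dI^d/I^{d+1}$ has
dimension $N$. The algebra $\mathcal B$ is its quotient by the ideal generated
by $\m/I$, which is nilpotent by Step I. Hence $\mathcal B$ also has dimension
$N$.

View the elements of $V$ as linear functions on the dual space $V^*$. Then
$\mathcal B$ is the quotient of the ring of polynomials on $V^*$ by an ideal
whose zero set $\mathcal C\subseteq V^*$ has dimension $N$. Choose a smooth
point $\zeta$ of $\mathcal C$ at which the dimension is $N$, and a basis
$\zeta_1,\dots,\zeta_N\in V^*$ of the tangent space there. None of these choices
involves $\tau$.

\subsubsection*{Step III: the choice of $\tau$}

Let $\bar F(t)$ be the class of $F(\cdot,t)$ in $\Oc/\m I$. Since
$\m^{e+1}\subseteq\m I$, this class is a linear function of finitely many Taylor
coefficients in $\theta$. So $\bar F$ is an entire function of $t$, and
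$\bar F^{(m)}(t)$ is the class of $\partial_t^mF(\cdot,t)$. The values of
$\bar F$ lie in $V$ and span $V$. Its derivatives therefore lie in $V$ too,
which shows that $\partial_t^mF(\cdot,t)\in I$.

Because the values of $\bar F$ span $V$, the $N$ entire functions
$\zeta_i(\bar F(t))$ are linearly independent. Their Wronskian is therefore not
identically zero, and has only countably many zeros. Let $\tau$ be any other
point, and put $f_m=\partial_t^mF(\cdot,\tau)\in I$ for $0\le m<N$.

The classes of $f_0,\dots,f_{N-1}$ in $V$ define a linear map $V^*\to\C^N$. On
the tangent space of $\mathcal C$ at $\zeta$, its matrix is the Wronskian matrix
at $\tau$, which is invertible. By the inverse function theorem, the image of
$\mathcal C$ contains a non-empty open set. Thus no non-zero polynomial in these
classes vanishes on $\mathcal C$, and so none is zero in $\mathcal B$. In
particular, for every non-zero homogeneous complex polynomial $\phi$ of degree
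$d$,
\begin{equation}
\phi(f_0,\dots,f_{N-1})\notin\m I^d .
\label{indep}
\end{equation}

\subsubsection*{Step IV: conclusion}

Let $\Phi$ and $d$ be as in the lemma, and write $f=(f_0,\dots,f_{N-1})$. By
(\ref{link}), $\Phi(\xi(\theta),f)=0$ in $\Oc$. The terms of degree greater than
$d$ in $f$ belong to $I^{d+1}\subseteq\m I^d$. In the terms of degree $d$, each
coefficient differs from its value at $\theta_\x$ by an element of $\m$. Hence
$\Phi_d(\xi_\x,f)\in\m I^d$. By (\ref{indep}), $\Phi_d(\xi_\x,Y)$ is the zero
polynomial. \qed

\begin{thebibliography}{99}

\bibitem{JOH12} K. Jaganathan, S. Oymak and B. Hassibi, ``Recovery of sparse 1-D
signals from the magnitudes of their Fourier transform,'' \emph{Proc. IEEE
ISIT}, 2012. arXiv:1206.1405.

\bibitem{JOH17} K. Jaganathan, S. Oymak and B. Hassibi, ``Sparse phase
retrieval: uniqueness guarantees and recovery algorithms,'' \emph{IEEE Trans.
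Signal Process.} 65, 2017. arXiv:1311.2745.

\bibitem{BP15} R. Beinert and G. Plonka, ``Ambiguities in one-dimensional
discrete phase retrieval from Fourier magnitudes,'' \emph{J. Fourier Anal.
Appl.} 21, 2015.

\bibitem{RCLV} J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, ``Phase
retrieval for sparse signals: uniqueness conditions,'' arXiv:1308.3058.

\bibitem{BP17} R. Beinert and G. Plonka, ``Sparse phase retrieval of
one-dimensional signals by Prony's method,'' \emph{Front. Appl. Math. Stat.} 3,
2017.

\bibitem{LSS} P. Lemke, S. S. Skiena and W. D. Smith, ``Reconstructing sets from
interpoint distances,'' in \emph{Discrete and Computational Geometry}, Springer,
2003.

\bibitem{CS} A. Chuyoon and A. Shpilka, ``On factorization of sparse polynomials
of bounded individual degree,'' \emph{Proc. CCC}, 2026. arXiv:2603.07589.

\bibitem{SC} H. Sahinoglou and S. D. Cabrera, ``On phase retrieval of
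finite-length sequences using the initial time sample,'' \emph{IEEE Trans.
Circuits Syst.} 38, 1991.

\bibitem{HX} M. Huang and Z. Xu, ``No existence of linear algorithm for Fourier
phase retrieval,'' arXiv:2209.05673.

\bibitem{VMB} M. Vetterli, P. Marziliano and T. Blu, ``Sampling signals with
finite rate of innovation,'' \emph{IEEE Trans. Signal Process.} 50, 2002.

\bibitem{NR} D. G. Northcott and D. Rees, ``Reductions of ideals in local
rings,'' \emph{Proc. Cambridge Philos. Soc.} 50, 1954.

\bibitem{Canny} J. Canny, ``Generalised characteristic polynomials,''
\emph{J. Symbolic Comput.} 9, 1990.

\bibitem{MS} A. Morgan and A. Sommese, ``A homotopy for solving general
polynomial systems that respects $m$-homogeneous structures,'' \emph{Appl. Math.
Comput.} 24, 1987.

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz, ``Factoring
polynomials with rational coefficients,'' \emph{Math. Ann.} 261, 1982.

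\bibitem{Schwartz} J. T. Schwartz, ``Fast probabilistic algorithms for
verification of polynomial identities,'' \emph{J. ACM} 27, 1980.

\bibitem{Rabin} M. O. Rabin, ``Probabilistic algorithms in finite fields,''
\emph{SIAM J. Comput.} 9, 1980.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real
Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{CIKP} C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi, ``The
complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs,'' \emph{J.
Comput. System Sci.} 74, 2008.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, ``Which problems have
strongly exponential complexity?'' \emph{J. Comput. System Sci.} 63, 2001.

\bibitem{GR} R. C. Gunning and H. Rossi, \emph{Analytic Functions of Several
Complex Variables}, Prentice-Hall, 1965.

\bibitem{Mat} H. Matsumura, \emph{Commutative Ring Theory}, Cambridge University
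Press, 1986.

\end{thebibliography}

\end{document}
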